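\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{Def}{Definition}
\newtheorem{Thm}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{Lem}{Lemma}
\newtheorem{Rk}{Remark}
\newtheorem{Cc}{Corollary}
\newtheorem{Not}{Notation}
\newtheorem{Asmpt}{Assumption}

\newcommand{\dt}{\Delta t}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\tin}{\mathrm{in}}
\newcommand{\tout}{\mathrm{out}}

\begin{document}

\title{An exact criterion for mesh-uniform input-to-state stability of the upwind scheme for linear hyperbolic balance laws with non-degenerate speeds}
\author{Claude}
\date{Autonomous unpublished manuscript}
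\maketitle

\begin{abstract}
The upwind scheme with source splitting is studied for non-uniform linear hyperbolic systems of balance laws with boundary feedback and additive disturbances. Banda and Weldegiyorgis gave sufficient conditions for its input-to-state stability (ISS) in $L^2$. Here a necessary and sufficient condition for ISS with mesh-independent constants is proved. The CFL number is fixed and at most one. The speeds satisfy a non-degeneracy assumption, which holds for analytic speeds, and for all strictly hyperbolic systems when the CFL number is below one. The growth rate of the scheme converges to the largest of three numbers: the spectral abscissa of the differential equation, a rate due to numerical viscosity and a rate due to aliasing. The scheme is uniformly ISS in one, or equivalently every, $L^p$-norm, $1\le p\le\infty$, exactly when this limit is negative. In that case it has a quadratic ISS-Lyapunov function. Examples show that each of the two numerical rates can make the scheme unstable for an exponentially stable system.
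\end{abstract}

\noindent AMS: 65M12, 65M08, 93D25, 35L50

\section{Introduction}\label{sec:intro}

This paper is concerned with the numerical approximation of the $k\times k$ system
\begin{equation}\label{eq:pde}
\partial_tW+\Lambda(x)\partial_xW+\Pi(x)W=\Psi(x,t),\qquad x\in[0,l],\ t\ge0 .
\end{equation}
Here $\Lambda=\diag\{\lambda_1,\dots,\lambda_m,-\lambda_{m+1},\dots,-\lambda_k\}$ with $\lambda_i(x)>0$, the matrix $\Pi(x)$ is real, and $\Psi$ is a disturbance. The first $m$ components of $W$ form $W^+$ and the others form $W^-$. The incoming values are given by the feedback law
\begin{equation}\label{eq:bc}
W_\tin=KW_\tout+\Phi(t),\quad
W_\tin=\begin{bmatrix}W^+(0,t)\\W^-(l,t)\end{bmatrix},\quad
W_\tout=\begin{bmatrix}W^+(l,t)\\W^-(0,t)\end{bmatrix},\quad
K=\begin{bmatrix}0&K^-\\K^+&0\end{bmatrix},
\end{equation}
where $K$ is real and $\Phi$ is a boundary disturbance.

Banda and Weldegiyorgis \cite{BW} discretised this problem, with $\Phi=0$, by the upwind scheme and a splitting of the source term. Their main result \cite[Theorem 2]{BW} gives input-to-state stability (ISS) in $L^2$ if a diagonal weight satisfies three matrix inequalities, one each for the transport, the source and the boundary. These conditions are only sufficient. In particular, the source term has to be dissipative on its own.

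The purpose of the present paper is to decide exactly when the same scheme is ISS with mesh-independent constants, and at what rate. We fix a CFL number in $(0,1]$. We also make one assumption on the speeds that is not made in \cite{BW}, Assumption \ref{as}(iii). It holds for analytic speeds, and for every strictly hyperbolic system if the CFL number is below one. If $A$ is the one-step matrix of the scheme and $\rho(A)$ its spectral radius, Theorem \ref{thm} states that
\[
\lim_{\Delta x\to0}\frac{\log\rho(A)}{\dt}=\omega_*:=\max\{\omega_c,\omega_v,\omega_a\}.
\]
The number $\omega_c$ is the spectral abscissa of \eqref{eq:pde}--\eqref{eq:bc}. The number $\omega_v$ comes from an explicit $k\times k$ determinant that contains the numerical viscosity. The number $\omega_a$ comes from grid-scale oscillations and matters only at CFL number one. The condition $\omega_*<0$ is equivalent to mesh-uniform ISS in any $L^p$-norm, including the maximum norm, with respect to both disturbances. It is also equivalent to the existence of a mesh-uniform quadratic ISS-Lyapunov function. The supremum of the decay rates is then $-\omega_*$.

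Earlier work on numerical boundary feedback is based on weighted $L^2$-Lyapunov functions \cite{BH,GS,GH}. That method has been extended to boundary disturbances \cite{WB}, to semilinear systems \cite{GNSV} and to several space dimensions \cite{HHMT}. It was also used to estimate the effect of numerical viscosity \cite{BW2}. It yields sufficient conditions, and diagonal weights are restrictive already for the differential equation \cite{BC}. Uniform decay is also known for finite element approximations of certain energy-dissipating systems \cite{EK,MM}. Trefethen \cite{T} explained how repeated reflection of parasitic waves between two boundaries can destabilise a scheme, and gave sufficient conditions in terms of norms of reflection matrices. We know of no earlier necessary and sufficient condition for the present problem.

The closest result on the role of viscosity is due to Bastin, Coron and Hayat \cite{BCH}. They showed on particular transport loops that a small physical diffusion can either restore robustness or destroy stability. Their analysis involves frequencies of order $(\text{diffusion})^{-1/2}$, and the same scale produces $\omega_v$ here. Related effects of low-pass filters are studied in \cite{MBA}.

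Several ideas in the proof have earlier sources. For the differential equation, coupling between different speeds is known to be negligible at high frequency \cite{NRL,L}. The almost periodicity arguments come from the theory of difference equations \cite[Chapter 9]{HV}. The upwind scheme is read as a random walk, as in \cite{DL}. Green's functions were used for $L^p$-estimates on a half-line in \cite{CF}. The passage from summability to decay and to a Lyapunov function follows Datko \cite{D}.

Section \ref{sec:cont} defines the three rates. Section \ref{sec:num} contains the main theorem and its proof. Section \ref{sec:app} gives two stable systems for which the scheme is unstable, and treats the Saint-Venant equations.

\section{Boundary feedback and the limiting rates}\label{sec:cont}

This section introduces the assumptions and three rates that do not depend on the mesh size. It ends with some cases in which the viscous rate simplifies.

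\begin{Not}
Put $\epsilon_i=1$ for $i\le m$ and $\epsilon_i=-1$ for $i>m$. The ratio $r=\dt/\Delta x>0$ is fixed, and $r\max_{i,x}\lambda_i(x)$ is the CFL number. We set $\sup\emptyset=\log0=-\infty$.
\end{Not}

\begin{Asmpt}\label{as}
The following hold throughout the paper.
\begin{enumerate}
\item[(i)] Each $\lambda_i$ is positive and of class $C^1$ on $[0,l]$, and $\Pi$ is continuous.
\item[(ii)] $r\lambda_i(x)\le1$ for all $i$ and $x$.
\item[(iii)] Any two of the functions $\epsilon_1\lambda_1,\dots,\epsilon_k\lambda_k,1/r,-1/r$ are either identical or equal only on a set of measure zero.
\end{enumerate}
\end{Asmpt}

Repeated and crossing speeds are thus allowed. Components with identical functions $\epsilon_i\lambda_i$ form a \emph{group}. For a $k\times k$ matrix $X$, let $X^\natural$ be its block-diagonal part with respect to the groups, and let $X^\flat=X-X^\natural$. The components in $\cC=\{i:r\lambda_i\equiv1\}$ are called \emph{critical}. Define
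\[
\tau_i=\int_0^l\frac{dx}{\lambda_i(x)},\qquad d_i=\int_0^l\frac{1-r\lambda_i(x)}{2\lambda_i(x)^2}\,dx .
\]
Thus $\tau_i$ is a travel time, $d_i\ge0$ measures the numerical viscosity, and $d_i=0$ exactly when $i\in\cC$. Let $M$ be the block-diagonal matrix such that $v_\tout=Mv_\tin$ for all solutions of $\Lambda v'+\Pi^\natural v=0$. Put
\begin{equation}\label{eq:D}
D(s,\theta)=\det\bigl(I-KM\diag\{e^{-s\tau_i-\theta d_i}\}\bigr),\qquad s\in\mathbb C,\ \theta\in[0,\infty].
\end{equation}
For $\theta=\infty$, the factor $e^{-\theta d_i}$ means $1$ if $i\in\cC$ and $0$ otherwise.

Let $I_1=\{1,\dots,k\}$ and $I_{-1}=\cC$. For $\kappa=\pm1$, let $\Sigma_\kappa$ be the set of $s\in\mathbb C$ for which
\begin{equation}\label{eq:eig}
sv+\Lambda_{I_\kappa}v'+\Pi_{I_\kappa}v=0,\qquad v_\tin=\kappa K_{I_\kappa}v_\tout
\end{equation}
has a non-zero solution $v=(v_i)_{i\in I_\kappa}$. The subscript $I_\kappa$ denotes the principal submatrix. So $\Sigma_1$ consists of the eigenvalues of \eqref{eq:pde}--\eqref{eq:bc}, and $\Sigma_{-1}$ of those of the critical subsystem with the sign of the feedback reversed. Each $\Sigma_\kappa$ is the zero set of an entire function and, by the usual weighted energy estimate, lies in a left half-plane. It is therefore discrete.

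\begin{Def}[Limiting rates]\label{def:rates}
The continuous, aliasing and viscous rates are
\[
\omega_c=\sup_{s\in\Sigma_1}\re s,\qquad \omega_a=\sup_{s\in\Sigma_{-1}}\re s,\qquad
\omega_v=\sup\{\re s:D(s,\theta)=0\text{ for some }\theta\in[0,\infty]\}.
\]
We put $\omega_*=\max\{\omega_c,\omega_v,\omega_a\}$ and $\omega_0=\sup\{\re s:D(s,0)=0\}$.
\end{Def}

The function $D$ is continuous, entire in $s$, and tends to $1$ as $\re s\to+\infty$, uniformly in $\im s$ and $\theta$. Hence $\omega_*<\infty$. We shall use the following classical fact about almost periodic functions. For each $\delta>0$, every sufficiently long interval contains a real $y$ with
\begin{equation}\label{eq:bohr}
\max_i|e^{\ii y\tau_i}-1|<\delta .
\end{equation}

\begin{Lem}\label{lem:D}
a) If $\sigma>\omega_v$, then $|D(s,\theta)|$ is bounded away from zero for $\re s\ge\sigma$ and $\theta\in[0,\infty]$. If $\sigma>\omega_0$, the same holds for $|D(s,0)|$.

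b) The value of $\omega_v$ is unchanged if $\theta$ is restricted to $(0,\infty)$.
\end{Lem}

\begin{proof}
a) Suppose that $D(\sigma_n+\ii y_n,\theta_n)\to0$ with $\sigma_n\ge\sigma$, where $\theta_n=0$ in the second case. Then $\sigma_n$ is bounded, and we may assume that $\sigma_n$, $\theta_n$ and all $e^{\ii y_n\tau_i}$ converge. The functions $D(\cdot+\ii y_n,\theta_n)$ converge locally uniformly. Their limit vanishes at $\lim\sigma_n$ and tends to $1$ at $+\infty$. By Hurwitz's theorem, $D(\cdot,\theta_n)$ has zeros whose real parts tend to $\lim\sigma_n\ge\sigma$. This is a contradiction.

b) Apply Hurwitz's theorem as $\theta\to0$ and as $\theta\to\infty$.
\end{proof}

\begin{Prop}\label{prop:harmless}
We have $\omega_v=\omega_0$ in each of the following cases:
\begin{enumerate}
\item[a)] there is only one group in each direction, as when $k=2$ and $m=1$;
\item[b)] the travel times of the distinct functions among $\lambda_1,\dots,\lambda_k$ are rationally independent;
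\item[c)] the matrix $KM$ has non-negative entries.
\end{enumerate}
\end{Prop}

\begin{proof}
Clearly $\omega_v\ge\omega_0$. In case a), the block form of $K$ makes $D$ a polynomial in $e^{-s(\tau_1+\tau_k)-\theta(d_1+d_k)}$. Its zeros cannot move to the right as $\theta$ grows.

In case b), index the distinct functions by $a$. Then $D(s,\theta)=Q((e^{-s\tau_a-\theta d_a})_a)$ for a polynomial $Q$ with $Q(0)=1$. Put $Q_\sigma(\zeta)=Q((\zeta_ae^{-\sigma\tau_a})_a)$. By Lemma \ref{lem:D} and Kronecker's theorem, $Q_\sigma$ has no zero on the product of the unit circles for any $\sigma>\omega_0$. We replace these circles by closed discs, one at a time. At each step, fix the other variables. By the argument principle, the number of zeros in the disc is independent of $\sigma>\omega_0$, and it is zero for large $\sigma$. So $Q_\sigma$ has no zero in the closed polydisc, which gives $\omega_v\le\omega_0$.

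In case c), let $D(s,\theta)=0$. By entrywise comparison, $\rho(KM\diag\{e^{-\sigma\tau_i}\})\ge1$ at $\sigma=\re s$. This spectral radius equals $1$ for some $\sigma\ge\re s$. Then $D(\sigma,0)=0$ by the Perron--Frobenius theorem.
\end{proof}

\section{Numerical boundary feedback and uniform ISS}\label{sec:num}

Let $h=\Delta x=l/J$, $\dt=rh$, $x_j=(j+\frac12)h$ and $t^n=n\dt$. Extend each $\lambda_i$ outside $[0,l]$ by its end values. Put $\nu_{i,j}=r\lambda_i(x_{j-\epsilon_i})$ and $\Pi_j=\Pi(x_j)$. The scheme of \cite{BW}, with a boundary disturbance added, reads for $j=0,\dots,J-1$
\begin{subequations}\label{eq:scheme}
\begin{align}
\widetilde W^n_{i,j}&=(1-\nu_{i,j})W^n_{i,j}+\nu_{i,j}W^n_{i,j-\epsilon_i}+\dt\,\Psi^n_{i,j},\\
W^{n+1}_j&=(I-\dt\,\Pi_j)\widetilde W^n_j,\\
\begin{bmatrix}W^{+,n}_{-1}\\W^{-,n}_J\end{bmatrix}&=K\begin{bmatrix}W^{+,n}_{J-1}\\W^{-,n}_0\end{bmatrix}+\Phi^n .
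\end{align}
\end{subequations}
On $\mathbb C^{kJ}$ we use the norms $\|w\|_p=(h\sum_{i,j}|w_{i,j}|^p)^{1/p}$ and $\|w\|_\infty=\max|w_{i,j}|$, and the corresponding operator norms.

\begin{Def}[Uniform discrete ISS]
The scheme is uniformly ISS in $L^p$ with rate $\eta>0$ if there are $C$ and $J_0$ such that, for all $J\ge J_0$, all data and all $n\ge1$,
\begin{equation}\label{eq:iss}
\|W^n\|_p\le Ce^{-\eta t^n}\|W^0\|_p+C\max_{0\le n'<n}\bigl(\|\Psi^{n'}\|_p+|\Phi^{n'}|\bigr).
\end{equation}
\end{Def}

\begin{Def}[Uniform discrete ISS-Lyapunov function]
A family of quadratic forms $\cL=\cL_J$ is a uniform ISS-Lyapunov function with rate $\eta>0$ if there are $c,C>0$ and $J_0$ with the following properties for $J\ge J_0$. First, $c\|w\|_2^2\le\cL(w)\le C\|w\|_2^2$. Second, all solutions of \eqref{eq:scheme} with $\Phi=0$ satisfy
\begin{equation}\label{eq:lyap}
\frac{\cL(W^{n+1})-\cL(W^n)}{\dt}\le-2\eta\,\cL(W^n)+C\|\Psi^n\|_2^2 .
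\end{equation}
\end{Def}

The rates in \cite{BW} refer to squared norms and correspond to $2\eta$. From now on $h$ is sufficiently small, and $c,C$ denote positive constants independent of $h$.

We write the scheme in matrix form. Let $(Sw)_{i,j}=w_{i,j-\epsilon_i}$, with zero ghost values. Let $E:\mathbb C^k\to\mathbb C^{kJ}$ place the $i$-th entry in the inflow cell of component $i$, and let $O:\mathbb C^{kJ}\to\mathbb C^k$ read the outflow cells. Let $\nu=\diag\{\nu_{i,j}\}$, and let $\Pi$ act cell by cell. Then
\begin{equation}\label{eq:A}
W^{n+1}=AW^n+(I-\dt\,\Pi)(\dt\,\Psi^n+\nu E\Phi^n),\quad A=(I-\dt\,\Pi)\bigl(I-\nu+\nu(S+EKO)\bigr).
\end{equation}

\begin{Lem}\label{lem:apriori}
For $p=1,2,\infty$ there are norms $[\cdot]_p$, equivalent to $\|\cdot\|_p$ uniformly in $h$, and a constant $C_0$ such that $[Aw]_p\le e^{C_0\dt}[w]_p$. The square of $[\cdot]_2$ is a quadratic form.
\end{Lem}

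\begin{proof}
Let $y_{i,j}$ be the distance of $x_j$ from the inflow end of component $i$. Put
\[
[w]_p^p=h\sum_{i,j}e^{\mu y_{i,j}}\nu_{i,j}^{-1}|w_{i,j}|^p\quad(p=1,2),\qquad [w]_\infty=\max_{i,j}e^{\mu y_{i,j}}|w_{i,j}| .
\]
Let $\widetilde w$ be the result of the transport step. For $p=1,2$, convexity and a shift of the index give
\[
[\widetilde w]_p^p\le(1+Ch)[w]_p^p+he^{\mu h/2}\sum_i|(KOw)_i|^p-he^{\mu(l-h/2)}\sum_i|(Ow)_i|^p .
\]
For a large fixed $\mu$, the last two terms have a non-positive sum. For large $\mu$ the ghost values are also bounded by $[w]_\infty$, so that $[\widetilde w]_\infty\le e^{\mu h}[w]_\infty$. The source step has norm at most $1+Ch$.
\end{proof}

The next four lemmas concern the resolvent of $A$. Define
\[
g_{i,j}(z)=\frac{\nu_{i,j}}{z-1+\nu_{i,j}},\qquad \gamma_i(z)=\prod_{j=0}^{J-1}g_{i,j}(z),\qquad B=r\nu^{-1}\Pi(I-\dt\,\Pi)^{-1}.
\]
The matrix $B$ acts on cell $j$ by $B_j=|\Lambda(x_j)|^{-1}\Pi(x_j)+O(h)$, where $|\Lambda|=\diag\{\lambda_i\}$. With $g=\diag\{g_{i,j}\}$, equation \eqref{eq:A} gives
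\begin{equation}\label{eq:L}
L(z):=\nu^{-1}(I-\dt\,\Pi)^{-1}(zI-A)=g^{-1}-S-EKO+hzB .
\end{equation}
Thus $G(z)=L(z)^{-1}$ exists exactly when $z$ is not an eigenvalue of $A$, and
\begin{equation}\label{eq:G}
G(z)=\sum_{n\ge0}z^{-n-1}A^n(I-\dt\,\Pi)\nu,\qquad |z|>\rho(A).
\end{equation}
We split $L=T-EKO+hR$, where
\begin{equation}\label{eq:split}
T=g^{-1}(I+hB^\natural)-S,\qquad R=zB^\flat-(z-1)(I-\nu)\nu^{-1}B^\natural .
\end{equation}
The matrix $U=T^{-1}$ does not couple different groups. For a group $a$, its block $U_a(j,j')$ vanishes unless cell $j$ equals $j'$ or lies downstream of it. In that case
\begin{equation}\label{eq:U}
U_a(j,j')=\Bigl(\prod_q g_{a,q}\Bigr)M_a(j,j'),\qquad M_a(j,j')=(I+hB_{aa,j})^{-1}\cdots(I+hB_{aa,j'})^{-1},
\end{equation}
where both products run over the cells from $j'$ to $j$. In particular
\begin{equation}\label{eq:Gamma}
\Gamma(z):=OUE=M_h\diag\{\gamma_i(z)\},\qquad M_h\to M\quad(h\to0).
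\end{equation}

Let $|X|_{\max}$ be the largest modulus of an entry of $X$. Fix any strip
\[
\cS=\{s:\sigma_0\le\re s\le\sigma_1,\ \dt\,|\im s|\le\pi\},
\]
on which the constants may depend. For $s\in\cS$ write $z=e^{s\dt}$ and $\varphi=\dt\im s$.

\begin{Lem}\label{lem:symbol}
a) On $\cS$ we have $|g_{i,j}|\le\exp(Ch-c(1-\nu_{i,j})\varphi^2)$. Hence $|U|_{\max}\le C$, and $|\gamma_i|\le Ce^{-c\varphi^2/h}$ for $i\notin\cC$.

b) For complex $s=O(h^{-1/2})$ we have $\gamma_i(e^{s\dt})=\exp\bigl(-s\tau_i+hs^2d_i+O(\sqrt h)\bigr)$.

c) As $h\to0$, $\gamma_i(z)-\exp(-s\tau_i-h(\im s)^2d_i)\to0$ uniformly on $\cS$.
\end{Lem}

\begin{proof}
The numbers $\nu_{i,j}$ are bounded away from zero, and $\sum_j(1-\nu_{i,j})\ge c/h$ for $i\notin\cC$. So a) follows from
\[
|z-1+\nu_{i,j}|^2=(|z|-1+\nu_{i,j})^2+2|z|(1-\nu_{i,j})(1-\cos\varphi).
\]
For b), sum over $j$ the expansion
\[
\log g_{i,j}(e^{s\dt})=-\frac{s\dt}{\nu_{i,j}}+\frac{(1-\nu_{i,j})(s\dt)^2}{2\nu_{i,j}^2}+O(|sh|^3).
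\]
If $i\in\cC$, then $\gamma_i=z^{-J}=e^{-s\tau_i}$, which gives c). If $i\notin\cC$, both terms in c) are at most $Ce^{-ch(\im s)^2}$, and b) applies where $h(\im s)^2$ is bounded.
\end{proof}

The following lemma shows that $R$ is effective only near $z=1$ and $z=-1$.

\begin{Lem}\label{lem:coupling}
For every $\delta>0$ one can write $R=zB'+R''$, where $B'$ acts cell by cell and is independent of $z$, so that for small $h$
\[
h\sum_j|B'_j|\le\delta,\qquad |hUR''U|_{\max}\le C_\delta\min\Bigl\{1,\frac h{|z^2-1|}\Bigr\}\quad\text{on }\cS .
\]
\end{Lem}

\begin{proof}
For groups $a\ne b$, define a relatively open set $V_{ab}\subset[0,l]$ as follows. It is $\{\lambda_a\ne\lambda_b\}$ if $\epsilon_a=\epsilon_b$. It is $[0,l]$ if both groups are critical. In the remaining case it is $\{r\lambda_a+r\lambda_b<2\}$. By Assumption \ref{as}(iii), $V_{ab}$ has full measure. Hence there is a $C^1$ matrix function $\beta$ with $\beta^\natural=0$, with each block $\beta_{ab}$ compactly supported in $V_{ab}$, and within $L^1$-distance $\delta/2$ of $|\Lambda|^{-1}\Pi^\flat$. Put $B'_j=B^\flat_j-\beta(x_j)$. The first inequality follows by convergence of Riemann sums, and
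\[
R''=z\beta-(z-1)(I-\nu)\nu^{-1}B^\natural .
\]
The constants below depend on $\delta$. Since $|hUR''U|_{\max}\le C$, we may assume that $|z^2-1|/h$ is large. Then $|z-1|\le2|\varphi|$.

Consider first the block $(a,a)$ at the cells $(j,j')$. Let $Z$ be the sum of $1-\nu_{a,q}$ over the cells from $j'$ to $j$. By Lemma \ref{lem:symbol}a), this block is bounded by
\[
Ch|z-1|Ze^{-c\varphi^2Z}\le Ch|z-1|\varphi^{-2}\le Ch/|z^2-1| .
\]

Now let $a\ne b$, and assume by symmetry that $\epsilon_a=1$. The block $(a,b)$ at the cells $(j,j')$ is
\[
zh\sum_qu_qY_q,\qquad Y_q=M_a(j,q)\beta_{ab}(x_q)M_b(q,j').
\]
Here $q$ runs over an interval, and $u_q$ is the product of the scalar factors of $U_a(j,q)$ and $U_b(q,j')$ in \eqref{eq:U}. We have $|u_q|+|Y_q|\le C$ and $|Y_{q+1}-Y_q|\le Ch$.

If $\epsilon_b=1$, put $v_q=u_q/g_{b,q}$, so that $v_{q+1}=u_q/g_{a,q}$. If $\epsilon_b=-1$, put $v_q=u_q$, so that $v_{q+1}=u_q/(g_{a,q}g_{b,q})$. At the last index these formulas define $v_{q+1}$. In both cases $|v_q|\le C$ and $v_{q+1}-v_q=\mu_qu_q$, where
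\[
\mu_q=(z-1)\Bigl(\frac1{\nu_{a,q}}-\frac1{\nu_{b,q}}\Bigr)\quad(\epsilon_b=1),\qquad
\mu_q=\frac{(z-1)(z-1+\nu_{a,q}+\nu_{b,q})}{\nu_{a,q}\nu_{b,q}}\quad(\epsilon_b=-1).
\]
If both groups are critical, then $\mu_q=z^2-1$. Otherwise $\mu_q/(z-1)$ has increments $O(h)$ and is bounded away from zero near the support of $\beta_{ab}$. For $\epsilon_b=-1$ the lower bound holds because $|\nu_{a,q}+\nu_{b,q}-1|\le1-c$ there, while $|z|=1+O(h)$.

Set $Y_q/\mu_q=0$ where $Y_q=0$. The maximum and the total variation of this sequence are at most $C/|z^2-1|$. Summation by parts in $\sum_q(v_{q+1}-v_q)Y_q/\mu_q$ completes the proof.
\end{proof}

\begin{Lem}[Frequencies away from $\pm1$]\label{lem:high}
For every $\delta\in(0,1]$ there is $\Omega$ such that the following holds for small $h$ and all $s\in\cS$ with $|z^2-1|\ge\Omega h$. The matrix $\widetilde U=(T+hR)^{-1}$ exists, and the analytic function $D_h(s)=\det(I-KO\widetilde UE)$ satisfies
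\[
|D_h(s)-D(s,h(\im s)^2)|\le\delta .
\]
The point $z$ is an eigenvalue of $A$ exactly when $D_h(s)=0$. Otherwise $|G(z)|_{\max}\le C(1+|D_h(s)|^{-1})$.
\end{Lem}

\begin{proof}
By Lemma \ref{lem:coupling}, $|hURU|_{\max}$ is as small as we wish if $\Omega$ is large. The matrix $X=hUR$ satisfies $\|X\|_\infty\le C$ and $\|X^2\|_\infty\le C|hURU|_{\max}$. So $(I+X)^{-1}=(I-X)(I-X^2)^{-1}$ exists and is bounded in $\|\cdot\|_\infty$. Therefore $\widetilde U=(I+X)^{-1}U$ exists, and
\[
|\widetilde U-U|_{\max}=|(I+X)^{-1}hURU|_{\max}\le C|hURU|_{\max}.
\]
The estimate for $D_h$ now follows from \eqref{eq:Gamma} and Lemma \ref{lem:symbol}c). The other claims follow from $\det L=D_h\det(T+hR)$ and $G=\widetilde U+\widetilde UE(I-KO\widetilde UE)^{-1}KO\widetilde U$.
\end{proof}

\begin{Lem}[Frequencies near $\pm1$]\label{lem:low}
Let $\kappa=\pm1$ and $z_h=\kappa e^{s_h\dt}$, where $s_h\to s\in\mathbb C$ along a sequence $h\to0$. Put $|G(z)|_{\max}=\infty$ at eigenvalues of $A$. If $s\notin\Sigma_\kappa$, then $\limsup|G(z_h)|_{\max}<\infty$. If $s\in\Sigma_\kappa$, then $|G(z_h)|_{\max}\to\infty$.
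\end{Lem}

\begin{proof}
Note that $|G|_{\max}$ is the best constant in $\|w\|_\infty\le C\sum_{i,j}|(Lw)_{i,j}|$. Suppose that $\|w\|_\infty\le C$ and that $F=L(z_h)w$ satisfies $\sum|F_{i,j}|\to0$. With the ghost values $KOw$, equation \eqref{eq:L} reads
\begin{equation}\label{eq:rec}
g_{i,j}^{-1}w_{i,j}-w_{i,j-\epsilon_i}+hz_h(B_jw_j)_i=F_{i,j}.
\end{equation}

First let $i\notin I_\kappa$. Then $\kappa=-1$, and $1-r\lambda_i>0$ almost everywhere. By Lemma \ref{lem:symbol}a), products of consecutive factors $g_{i,j}(z_h)$ are bounded. They tend to zero uniformly over ranges of any fixed positive length in $x$. Solving \eqref{eq:rec} from the inflow end therefore gives
\begin{equation}\label{eq:noncrit}
\max_j|w_{i,j}|\le C|(KOw)_i|+o(1),\qquad h\sum_j|w_{i,j}|\to0,\qquad (Ow)_i\to0 .
\end{equation}

Now let $i\in I_\kappa$ and put $v_{i,j}=\kappa^jw_{i,j}$. We have $g_{i,j}^{-1}=\kappa(1+hs/\lambda_i(x_j)+o(h))$. Multiplying \eqref{eq:rec} by $\kappa^{j+1}$ and using \eqref{eq:noncrit}, we get
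\begin{equation}\label{eq:euler}
v_{i,j}-v_{i,j-\epsilon_i}=-\frac h{\lambda_i(x_j)}\bigl(sv_j+\Pi_{I_\kappa}(x_j)v_j\bigr)_i+f_{i,j},\qquad\sum_{i,j}|f_{i,j}|\to0 .
\end{equation}
The matrix $K$ links each ghost cell only to the adjacent cell, so $v_\tin=\kappa K_{I_\kappa}v_\tout+o(1)$.

Suppose that $s\notin\Sigma_\kappa$ and $|G(z_h)|_{\max}\to\infty$ along a subsequence. Then we can take $w$ as above with $\|w\|_\infty=1$. By \eqref{eq:euler} and the Arzel\`a--Ascoli theorem, a subsequence of the $v$ converges uniformly to a solution of \eqref{eq:eig}. This solution is zero. Hence $Ow\to0$, and \eqref{eq:noncrit} gives $\|w\|_\infty\to0$, a contradiction.

Conversely, let $v\ne0$ solve \eqref{eq:eig}. Put $w'_{i,j}=\kappa^jv_i(x_j)$ for $i\in I_\kappa$, and $w'_{i,j}=0$ otherwise. Let $w''$ vanish for $i\in I_\kappa$ and solve $(g^{-1}-S)w''=(EKO-hz_hB)w'$ in the other components. As in \eqref{eq:noncrit}, $\|w''\|_1\to0$ and $Ow''\to0$. Since $v\in C^1$, the computation leading to \eqref{eq:euler} gives $\sum_{i,j}|(L(z_h)(w'+w''))_{i,j}|\to0$. As $\|w'+w''\|_\infty\ge c$, we obtain $|G(z_h)|_{\max}\to\infty$.
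\end{proof}

\begin{Prop}\label{prop:spec}
As $h\to0$, $\dt^{-1}\log\rho(A)\to\omega_*$. If $\sigma>\omega_*$, then $|G(z)|_{\max}\le C$ on the circle $|z|=e^{\sigma\dt}$ for small $h$. Moreover $\omega_0\le\omega_c$.
\end{Prop}

\begin{proof}
\emph{Upper bound.} Let $\sigma>\omega_*$, and take $\cS$ with $\sigma_0=\sigma$ and $\sigma_1>\max\{\sigma,C_0\}$. Suppose that $|G(z_h)|_{\max}\to\infty$ along a sequence of points of $\cS$ with $h\to0$.

If $|z_h^2-1|/h$ has a bounded subsequence, then along a further subsequence $z_h=\kappa e^{s_h\dt}$ with $s_h\to s$ and $\re s\ge\sigma$. This contradicts Lemma \ref{lem:low}. Otherwise $|z_h^2-1|/h\to\infty$, and Lemmas \ref{lem:high} and \ref{lem:D}a) give a contradiction. So $|G|_{\max}\le C$ on $\cS$ for small $h$. Since $\rho(A)\le e^{C_0\dt}$, it follows that $\rho(A)<e^{\sigma\dt}$.

\emph{Lower bound by $\omega_c$ and $\omega_a$.} Let $s_0\in\Sigma_\kappa$, and take a small disc centred at $s_0$ whose boundary avoids $\Sigma_\kappa$. By Lemma \ref{lem:low} and compactness, $|G(\kappa e^{s\dt})|_{\max}$ stays bounded on the boundary and tends to infinity at the centre. By the maximum principle, for all small $h$ the disc contains an $s$ such that $\kappa e^{s\dt}$ is an eigenvalue of $A$.

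\emph{Lower bound by $\omega_v$.} Let $D(s_0,\theta)=0$ with $0<\theta<\infty$. By \eqref{eq:bohr} there are real $y_h=\sqrt{\theta/h}+o(h^{-1/2})$ with $e^{\ii y_h\tau_i}\to1$ for all $i$. Lemma \ref{lem:high} gives $D_h(s+\ii y_h)\to D(s,\theta)$ locally uniformly in $s$. By Hurwitz's theorem, $D_h$ has zeros whose real parts tend to $\re s_0$. With Lemma \ref{lem:D}b), this proves the limit.

\emph{The inequality $\omega_0\le\omega_c$.} Let $D(s_0,0)=0$. Take a small closed disc $\mathbb D$ centred at $s_0$ and $\delta\in(0,1]$ with $|D(\cdot,0)|\ge4\delta$ on $\partial\mathbb D$. By \eqref{eq:bohr} and Lemma \ref{lem:high} there is a large fixed $y$ such that $|D_h(s+\ii y)-D(s,0)|\le3\delta$ on $\mathbb D$ for small $h$. By Rouch\'e's theorem, $D_h$ has a zero in $\mathbb D+\ii y$. By Lemma \ref{lem:low}, any limit point of these zeros belongs to $\Sigma_1$. Shrinking $\mathbb D$ gives $\omega_c\ge\re s_0$.
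\end{proof}

To reach all $L^p$-norms we need a stronger bound than the one on a circle. Fix $\sigma>\sigma'>\omega_*$. For a Laurent series $f=\sum_nf_nz^{-n}$ put
\[
\langle f\rangle=\sum_n|f_n|e^{-\sigma t^n}.
\]
This norm is submultiplicative on scalar series. For a matrix, $\langle X\rangle$ denotes the largest norm of an entry. If $f$ is analytic on $|z|\ge e^{\sigma'\dt}$, including infinity, Parseval's identity gives
\begin{equation}\label{eq:parseval}
\sum_{n\ge0}|f_n|^2e^{-2\sigma't^n}=\frac1{2\pi}\int_{-\pi}^{\pi}|f(e^{\sigma'\dt+\ii\varphi})|^2\,d\varphi .
\end{equation}

\begin{Lem}\label{lem:H}
For small $h$, the function $H=(I-K\Gamma)^{-1}$ is analytic and uniformly bounded on $|z|\ge e^{\sigma'\dt}$, and $\langle H\rangle\le C$.
\end{Lem}

\begin{proof}
The series $g_{i,j}=\sum_{n\ge1}\nu_{i,j}(1-\nu_{i,j})^{n-1}z^{-n}$ is a probability generating function. Hence $\gamma_i(e^{s\dt})=\mathbb E\,e^{-sX_i}$ for a random time $X_i\ge J\dt=rl$. In particular $\Gamma$ is uniformly small for large $\re s$. On the remaining strip, Lemmas \ref{lem:symbol}c) and \ref{lem:D}a) bound $\det(I-K\Gamma)$ away from zero. This proves the first claim.

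Define $\Gamma^c$ and $H^c$ by replacing $\gamma_i$ by $0$ for all $i\notin\cC$. The same argument with $\theta=\infty$ shows that $H^c$ is analytic and uniformly bounded on $|z|\ge e^{\sigma'\dt}$. So $|H^c_n|\le Ce^{\sigma't^n}$. Also $H^c_n=0$ unless $J$ divides $n$, because $H^c$ is a function of $z^{-J}$. On the circle $|z|=e^{\sigma'\dt}$, Lemma \ref{lem:symbol}a) gives $|H-H^c|=|HK(\Gamma-\Gamma^c)H^c|\le Ce^{-c\varphi^2/h}$. By \eqref{eq:parseval},
\begin{equation}\label{eq:l2}
\sum_n|H_n-H^c_n|^2e^{-2\sigma't^n}\le C\sqrt h .
\end{equation}

Next we locate the large coefficients of $H$. The Neumann series at infinity has the form $H=\sum_{\alpha\in\mathbb N_0^k}c_\alpha\gamma^\alpha$, with $\sum_{|\alpha|=q}|c_\alpha|\le C^{q+1}$. Thus
\[
H_n=\sum_\alpha c_\alpha\,\mathbb P(X_\alpha=t^n),
\]
where $X_\alpha$ is a sum of independent variables, $\alpha_i$ of which are copies of $X_i$. Lemma \ref{lem:symbol}b) with $s=\pm h^{-1/2}$ gives $\mathbb E\exp(\mp(X_i-\tau_i)/\sqrt h)\le C$. By Markov's inequality,
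\begin{equation}\label{eq:tail}
\mathbb P\bigl(|X_\alpha-\alpha\cdot\tau|>u\sqrt h\bigr)\le2C^{|\alpha|}e^{-u},\qquad u>0 .
\end{equation}

Consider the window $N\le t^n<N+1$ for an integer $N\ge0$. Only multi-indices with $|\alpha|\le(N+1)/(rl)$ contribute to it. Call an index $n$ in the window \emph{near} if $|t^n-\alpha\cdot\tau|\le C_1(N+1)\sqrt h$ for one of these $\alpha$, and \emph{far} otherwise. By \eqref{eq:tail},
\[
\sum_{n\text{ far}}|H_n|\le C^{N+1}e^{-C_1(N+1)}\le e^{\sigma'(N+1)}
\]
for a large $C_1$ independent of $N$ and $h$. There are at most $C(N+1)^{k+1}h^{-1/2}$ near indices. By \eqref{eq:l2} and the Cauchy--Schwarz inequality,
\[
\sum_{n\text{ near}}|H_n-H_n^c|\le C(N+1)^{(k+1)/2}e^{\sigma'N}.
\]
The window contains at most $1+1/(rl)$ non-zero coefficients $H^c_n$. So the sum of $|H_n|$ over the window is at most $C(N+1)^{(k+1)/2}e^{\sigma'N}$. Since $\sigma>\sigma'$, summation over $N$ gives $\langle H\rangle\le C$.
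\end{proof}

\begin{Prop}\label{prop:green}
Let $\sigma>\omega_*$. For small $h$, all row and column indices $e,e'$, all $n\ge0$ and all $p\in[1,\infty]$,
\begin{equation}\label{eq:green}
\sum_{n'\ge0}e^{-\sigma t^{n'}}|(A^{n'})_{ee'}|\le C,\qquad \|A^n\|_p\le Ce^{\sigma t^n}.
\end{equation}
\end{Prop}

\begin{proof}
The series $g_{i,j}$ has non-negative coefficients, so $\langle g_{i,j}\rangle=g_{i,j}(e^{\sigma\dt})\le e^{Ch}$. Hence $\langle U\rangle\le C$. The matrix $G_0=(T-EKO)^{-1}$ can be written in the two forms
\begin{equation}\label{eq:G0}
G_0=(I+UEHKO)U=U(I+EHKOU),
\end{equation}
and $\langle G_0\rangle\le C$ by Lemma \ref{lem:H}. Split $R=zB'+R''$ as in Lemma \ref{lem:coupling}. Put $P'=hG_0zB'G_0$ and $P''=hG_0R''G_0$. Iterating the identity $G=G_0-hG_0RG$ once gives
\begin{equation}\label{eq:iter}
G=G_0-P'(I-hRG)-P''(I-hRG).
\end{equation}
We have $\langle P'\rangle\le C\delta$, and $R$ acts cell by cell with $\langle R\rangle\le C$. So the second term has norm at most $C_2\delta(1+\langle G\rangle)$, with $C_2$ independent of $\delta$. Fix $\delta=1/(2C_2)$.

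Let $f$ be an entry of the third term. It is analytic on $|z|\ge e^{\sigma'\dt}$. This includes infinity, since $R''$ and $R$ are affine in $z$, while $G_0$ and $G$ vanish there. The matrices $E$ and $O$ involve only $k$ entries of a grid vector, so \eqref{eq:G0} gives $|P''|_{\max}\le C|hUR''U|_{\max}$ on the circle $|z|=e^{\sigma'\dt}$. By Proposition \ref{prop:spec} and Lemma \ref{lem:coupling}, on this circle
\[
|f|\le C|P''|_{\max}(1+|G|_{\max})\le C\min\{1,h/|z^2-1|\}.
\]
The right side of \eqref{eq:parseval} is therefore at most $Ch$, and
\[
\langle f\rangle\le(Ch)^{1/2}\Bigl(\sum_{n\ge0}e^{-2(\sigma-\sigma')t^n}\Bigr)^{1/2}\le C .
\]
Now \eqref{eq:iter} gives $\langle G\rangle\le C+\frac12\langle G\rangle$. Since $\rho(A)<e^{\sigma'\dt}$, the norm $\langle G\rangle$ is finite, and so $\langle G\rangle\le C$. By \eqref{eq:G}, this proves the first inequality.

By Lemma \ref{lem:apriori}, $\|A^n\|_1+\|A^n\|_\infty\le C$ for $n\le J$. Let $n>J$. For $n-J<n'\le n$, the identity $A^n=A^{n-n'}A^{n'}$ gives $\sum_e|(A^n)_{ee'}|\le C\sum_e|(A^{n'})_{ee'}|$. Averaging over $n'$ yields
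\[
\sum_e|(A^n)_{ee'}|\le\frac CJ\sum_e\ \sum_{n-J<n'\le n}|(A^{n'})_{ee'}|\le Ce^{\sigma t^n},
\]
because $e$ takes $kJ$ values. This bounds $\|A^n\|_1$. The same argument for the rows, with $A^n=A^{n'}A^{n-n'}$, bounds $\|A^n\|_\infty$. Interpolation covers all other $p$.
\end{proof}

We can now state and prove the main result.

\begin{Thm}[Stability]\label{thm}
Let Assumption \ref{as} hold with $r=\dt/\Delta x$ fixed, and let $\omega_*=\max\{\omega_c,\omega_v,\omega_a\}$ be as in Definition \ref{def:rates}. Then the scheme \eqref{eq:scheme} satisfies
\[
\lim_{\Delta x\to0}\frac{\log\rho(A)}{\dt}=\omega_* ,
\]
and the following statements are equivalent:
\begin{enumerate}
\item[(i)] $\omega_*<0$;
\item[(ii)] the scheme is uniformly ISS in $L^p$ for some $p\in[1,\infty]$;
\item[(iii)] the scheme is uniformly ISS in $L^p$ for all $p\in[1,\infty]$, with constants independent of $p$;
\item[(iv)] the scheme has a uniform ISS-Lyapunov function.
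\end{enumerate}
If they hold, then (iii) and (iv) hold with every rate $\eta\in(0,-\omega_*)$. None of (ii)--(iv) holds with a rate $\eta>-\omega_*$.
\end{Thm}

\begin{proof}
The limit is part of Proposition \ref{prop:spec}. Suppose that one of (ii)--(iv) holds with rate $\eta$. Taking zero disturbances gives $\rho(A)\le e^{-\eta\dt}$ for small $h$. Hence $\omega_*\le-\eta$, which proves (i) and the last assertion.

Now assume (i), and choose $0<\eta<\eta'<-\sigma<-\omega_*$. By \eqref{eq:A},
\[
W^n=A^nW^0+\sum_{n'<n}A^{n-1-n'}(I-\dt\,\Pi)\bigl(\dt\,\Psi^{n'}+\nu E\Phi^{n'}\bigr).
\]
The terms containing $W^0$ and $\Psi$ are controlled by the second inequality in \eqref{eq:green}, since $\dt\sum_ne^{\sigma t^n}\le C$. The vector $(I-\dt\,\Pi)\nu E\Phi^{n'}$ is supported in the two end cells. By the first inequality in \eqref{eq:green}, the terms containing $\Phi$ contribute at most $C\max_{n'<n}|\Phi^{n'}|$ to each entry of $W^n$. This proves \eqref{eq:iss} for all $p$, and hence (iii) and (ii).

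For (iv), put
\[
\cL(w)=[w]_2^2+C_3\,\dt\sum_{n\ge0}e^{2\eta't^n}[A^nw]_2^2 .
\]
By \eqref{eq:green}, this form is uniformly equivalent to $\|w\|_2^2$. By Lemma \ref{lem:apriori}, for a large fixed $C_3$,
\[
e^{2\eta'\dt}\cL(Aw)-\cL(w)=e^{2\eta'\dt}[Aw]_2^2-(1+C_3\dt)[w]_2^2\le0 .
\]
Let $\Phi=0$ and $\xi=\eta'-\eta$. Young's inequality applied to \eqref{eq:A} gives
\[
\cL(W^{n+1})\le(1+\xi\dt)e^{-2\eta'\dt}\cL(W^n)+C\dt\Bigl(\frac1\xi+\dt\Bigr)\|\Psi^n\|_2^2 .
\]
For small $h$, the coefficient of $\cL(W^n)$ is at most $1-2\eta\dt$. This is \eqref{eq:lyap}.
\end{proof}

\begin{Rk}
In the proof of Theorem \ref{thm}, the block form of $K$ is used only to find the sign in the boundary condition of Lemma \ref{lem:low} for $\kappa=-1$. If no component is critical, the theorem therefore holds for every real $k\times k$ matrix $K$.
\end{Rk}

\begin{Cc}\label{cor}
Let Assumption \ref{as} and one of the conditions of Proposition \ref{prop:harmless} hold. Suppose that critical components do not occur in both directions, as is the case if the CFL number is below one. Then $\omega_*=\omega_c$. In particular, if the undisturbed solutions of \eqref{eq:pde}--\eqref{eq:bc} decay in $L^2$ with rate $\eta_0>0$, the scheme is uniformly ISS in every $L^p$ with every rate $\eta\in(0,\eta_0)$.
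\end{Cc}

\begin{proof}
Propositions \ref{prop:harmless} and \ref{prop:spec} give $\omega_v=\omega_0\le\omega_c$. All critical components travel in one direction, so $K_{\cC}=0$. Then \eqref{eq:eig} with $\kappa=-1$ is an initial value problem with zero data, and $\omega_a=-\infty$. Finally, the solutions $e^{st}v(x)$ with $s\in\Sigma_1$ show that $\omega_c\le-\eta_0$.
\end{proof}

\begin{Cc}\label{cor:error}
Let Assumption \ref{as} hold and $\omega_*<0$. Let $W$ be a $C^2$ solution of \eqref{eq:pde}--\eqref{eq:bc} that is bounded on $[0,l]\times[0,\infty)$, together with its derivatives up to order two. Run the scheme with the point values of the data. Then, for small $\Delta x$,
\[
\sup_{n\ge0}\max_j|W^n_j-W(x_j,t^n)|\le C\Delta x .
\]
\end{Cc}

\begin{proof}
Extend $W$ to the ghost points by its first-order Taylor polynomials in $x$. The values $W(x_j,t^n)$ then satisfy \eqref{eq:scheme} with $\Psi$ and $\Phi$ changed by $O(h)$, uniformly in $j$ and $n$. Apply \eqref{eq:iss} with $p=\infty$ to the error.
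\end{proof}

\section{Applications and results}\label{sec:app}

Two linear examples show that neither $\omega_a$ nor $\omega_v$ can be left out of Theorem \ref{thm}. The theorem is then applied to the Saint-Venant equations.

\subsection{Linear hyperbolic systems}

\paragraph{Instability by aliasing.} On $[0,1]$ consider
\begin{equation}\label{eq:ex1}
\partial_tw_1+\partial_xw_1+2w_2=0,\quad \partial_tw_2-\partial_xw_2=0,\quad w_1(0,t)=0,\quad w_2(1,t)=w_1(1,t).
\end{equation}
Solving \eqref{eq:eig} shows that $\Sigma_1$, and also $\Sigma_{-1}$ if $r=1$, consists of the roots of
\[
1+\kappa\,\frac{1-e^{-2s}}s=0 .
\]
For $\kappa=1$, a root satisfies $s\ne0$ and $s+1=e^{-2s}$. There is no root with $\re s\ge0$, and there are finitely many with $\re s\ge-1$. Hence $\omega_c<0$. The trace $y(t)=w_2(1,t)$ obeys the renewal equation $y(t)=-\int_{t-2}^ty$ for $t\ge2$, which has the same characteristic roots. So \eqref{eq:ex1} is exponentially stable.

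For $r<1$, Corollary \ref{cor} shows that the scheme is uniformly ISS. This case is outside the scope of \cite[Theorem 2]{BW}. That theorem requires $P_j\Pi+\Pi^\top P_j-\dt\,\Pi^\top P_j\Pi$ to be positive semi-definite for a positive diagonal weight $P_j$. Here this matrix has a zero diagonal entry and non-zero off-diagonal entries.

For $r=1$, the equation $s=1-e^{-2s}$ has a positive root, so $\omega_a>0$ and the scheme is unstable. This can also be checked directly. The ghost value $y^n=w^n_{2,J}$ satisfies $y^n=-2h\sum_{q=0}^{J-1}y^{n-1-2q}$. On every mesh, this recursion has a solution $(-\varrho)^n$ with $\varrho>1$.

\paragraph{Instability by numerical viscosity.} Take $l=1$, $\Pi=0$ and
\[
\Lambda=\diag\{1,-1,-\tfrac13\},\qquad K^-=\begin{bmatrix}\tfrac74&-\tfrac45\end{bmatrix},\qquad K^+=\begin{bmatrix}1\\1\end{bmatrix}.
\]
The trace $y(t)=w_1(0,t)$ obeys $y(t)=\frac74y(t-2)-\frac45y(t-4)$. The roots of $\zeta^2-\frac74\zeta+\frac45$ are non-real and have modulus $\sqrt{4/5}$. So the system is exponentially stable. However,
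\[
D(s,\theta)=1-\tfrac74e^{-2s-(1-r)\theta}+\tfrac45e^{-4s-(5-2r)\theta}.
\]
For $r<1$, choose $\theta$ with $e^{-(1-r)\theta}=\frac45$. Since $5-2r\ge5(1-r)$, we get $D(0,\theta)\le1-\frac75+(\frac45)^6<0$. For $r=1$ we have $D(0,\infty)=-\frac34$. In both cases $D(\cdot,\theta)$ has a positive zero, so $\omega_v>0$. Thus, for every CFL number in $(0,1]$, the scheme has exponentially growing solutions on all sufficiently fine meshes.

\subsection{The Saint-Venant equations}

Linearise the Saint-Venant equations about a smooth sub-critical steady state, with velocity $u^*(x)$ and wave celerity $c^*(x)>|u^*(x)|$. In Riemann coordinates one obtains \eqref{eq:pde}--\eqref{eq:bc} with $k=2$, $m=1$, $\lambda_1=c^*+u^*$ and $\lambda_2=c^*-u^*$. Rainfall enters through $\Psi$; see \cite[Section 4.2]{BW}.

Suppose that the CFL number is below one, or that it equals one and the steady state is constant with $u^*\ne0$. Then Corollary \ref{cor} applies, whatever the slope, the friction and the length of the channel. The scheme is uniformly ISS exactly for those gains for which the linearised equations have $\omega_c<0$, and its growth rate converges to $\omega_c$. In particular, every pair of gains that exponentially stabilises the linearised channel also stabilises the scheme on fine meshes, with a mesh-independent maximum-norm bound in terms of the rainfall.

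\section{Conclusion}

Under Assumption \ref{as}, mesh-uniform ISS of the upwind splitting scheme is equivalent to the single inequality $\omega_*<0$. The criterion is the same in all $L^p$-norms, covers boundary disturbances, and gives the supremum of the decay rates. Since $\omega_*\ge\omega_c$, numerical viscosity never improves the limiting rate. It can destroy stability, and so can aliasing at CFL number one.

Some questions remain. Speeds that violate Assumption \ref{as}(iii), for example two speeds that agree only on a subinterval, are not covered, whereas the sufficient conditions of \cite{BW} still apply to them. The proof uses compactness and gives no explicit value for $J_0$. Higher-order schemes and nonlinear systems have not been treated.

\begin{thebibliography}{99}

\bibitem{BH} M. K. Banda and M. Herty. Numerical discretization of stabilization problems with boundary controls for systems of hyperbolic conservation laws. \emph{Math. Control Relat. Fields}, 3:121--142, 2013.

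\bibitem{BW} M. K. Banda and G. Weldegiyorgis. A boundary feedback analysis for input-to-state-stabilisation of non-uniform linear hyperbolic systems of balance laws with additive disturbances. arXiv:2006.04553, 2020.

\bibitem{BW2} M. K. Banda and G. Y. Weldegiyorgis. The effect of artificial viscosity on numerical boundary feedback control of linear hyperbolic systems. arXiv:2006.02484, 2020.

\bibitem{BC} G. Bastin and J.-M. Coron. On boundary feedback stabilization of non-uniform linear $2\times2$ hyperbolic systems over a bounded interval. \emph{Systems Control Lett.}, 60:900--906, 2011.

\bibitem{BCH} G. Bastin, J.-M. Coron and A. Hayat. Diffusion and robustness of boundary feedback stabilization of hyperbolic systems. arXiv:2212.04879, 2022.

\bibitem{CF} J.-F. Coulombel and G. Faye. Sharp stability for finite difference approximations of hyperbolic equations with boundary conditions. arXiv:2102.03066, 2021.

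\bibitem{D} R. Datko. Extending a theorem of A. M. Liapunov to Hilbert space. \emph{J. Math. Anal. Appl.}, 32:610--616, 1970.

\bibitem{DL} F. Delarue and F. Lagouti\`ere. Probabilistic analysis of the upwind scheme for transport equations. \emph{Arch. Ration. Mech. Anal.}, 199:229--268, 2011.

\bibitem{EK} H. Egger and T. Kugler. Damped wave systems on networks: exponential stability and uniform approximations. arXiv:1605.03066, 2016.

\bibitem{GH} S. Gerster and M. Herty. Discretized feedback control for systems of linearized hyperbolic balance laws. \emph{Math. Control Relat. Fields}, 9:517--539, 2019.

\bibitem{GNSV} S. Gerster, F. Nagel, A. Sikstel and G. Visconti. Numerical boundary control for semilinear hyperbolic systems. arXiv:2203.14747, 2022.

\bibitem{GS} S. G\"ottlich and P. Schillen. Numerical discretization of boundary control problems for systems of balance laws: feedback stabilization. \emph{Eur. J. Control}, 35:11--18, 2017.

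\bibitem{HV} J. K. Hale and S. M. Verduyn Lunel. \emph{Introduction to Functional Differential Equations}. Springer, 1993.

\bibitem{HHMT} M. Herty, K. Hinzmann, S. M\"uller and F. Thein. Numerical boundary control of multi-dimensional hyperbolic equations. arXiv:2410.21890, 2024.

\bibitem{L} M. Lichtner. Spectral mapping theorem for linear hyperbolic systems. \emph{Proc. Amer. Math. Soc.}, 136:2091--2101, 2008.

\bibitem{MBA} W. Michiels, F. Bribiesca-Argomedo and J. Auriol. On hyperbolic PDEs, filtered feedback control laws, and fractal-like stability crossing curves. arXiv:2603.20877, 2026.

\bibitem{MM} L. A. Mora and K. Morris. A mixed-FEM approximation with uniform conservation of the exponential stability for a class of anisotropic port-Hamiltonian system and its application to LQ control. arXiv:2503.16388, 2025.

\bibitem{NRL} A. F. Neves, H. S. Ribeiro and O. Lopes. On the spectrum of evolution operators generated by hyperbolic systems. \emph{J. Funct. Anal.}, 67:320--344, 1986.

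\bibitem{T} L. N. Trefethen. Stability of finite-difference models containing two boundaries or interfaces. \emph{Math. Comp.}, 45:279--300, 1985.

\bibitem{WB} G. Y. Weldegiyorgis and M. K. Banda. An analysis of the input-to-state-stabilisation of linear hyperbolic systems of balance laws with boundary disturbances. arXiv:2006.02492, 2020.

\end{thebibliography}

\end{document}
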